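\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}{\textsc{ResidualKV}}

\title{Streaming Attention with Deletions\\ via Approximate Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrepancy theory compresses a key-value cache polynomially better than uniform sampling does. It works by choosing tokens jointly, so it is unclear whether the gain survives when tokens can also be deleted, or when the memory must be a sum over tokens, as in linear attention.

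We determine the space complexity of estimating attention sums to additive error under deletions, for every bounded score function and up to logarithmic factors. The answer is the least $m$ such that the query-token matrix is entrywise within $\eps\sqrt m$ of a matrix of rank $m$. Thus linear attention corrected by a uniform sample is always optimal. The result applies to every family of linear queries in a strict turnstile stream. We deduce that deletions cost only logarithmic factors for every positive semidefinite kernel, and that in general they can square the space complexity but can do no worse. For halfplane counting, and for sigmoid and softmax scores in constant dimension, they remove the whole gain of discrepancy: $\widetilde O(\eps^{-4/3})$ bits suffice without deletions, and $\widetilde\Omega(\eps^{-2})$ are needed with them.
\end{abstract}

\section{Introduction}

An attention layer answers a query by summing one contribution from each token in its context. Storing all of these tokens is expensive, which raises the question of how little memory suffices to approximate the sum.

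\paragraph{Two kinds of small memory.} One approach keeps a weighted subset of the tokens. A uniform sample needs about $1/\eps^2$ of them for error $\eps$. Kochetkova, Sheth, Han, Zandieh and Kapralov~\cite{KSH} brought the dependence down to $1/\eps$ for softmax attention with bounded norms. Their algorithm, \textsc{BalanceKV}, repeatedly halves the cache by a low-discrepancy signing. A second approach, linear attention~\cite{KVPF,Performer}, adds a feature vector for each token to a state of fixed size. Such states can be merged by addition, and a token can be removed by subtraction.

\paragraph{Streaming attention with deletions.} Tokens leave a context when a passage is edited or a retrieved document is withdrawn. A balanced subset has no guarantee after such a change. Its errors cancel over the tokens present when it was chosen, and they need not cancel over the survivors. The same difficulty affects other streaming algorithms built on discrepancy, including those for geometric range counting. We therefore ask: \emph{for which sums can an algorithm that supports deletions beat sampling, and by how much?} We answer this for every bounded sum. The main step is a lower bound that converts an arbitrary streaming algorithm into a low-rank approximation of the score function.

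\subsection{Related Work}

The space complexity of streaming attention was posed in~\cite{KSH}; see also~\cite{HO}. Chen et al.~\cite{CFI} give nearly tight bounds at high and at low temperature. Coresets that serve all bounded queries are studied in~\cite{LAK,Cohen}, and thinning guarantees for approximately low-rank data in~\cite{Carrell}. These results concern static or insertion-only inputs.

Our upper bound uses a classical idea from Monte Carlo integration: treat an approximation exactly and sample the remainder~\cite{Novak}. Related corrections of random-feature attention appear in~\cite{Scatterbrain,EVA}, and debiasing improves $1/\eps^2$ to $1/\eps$ in two-party estimation~\cite{GMRSW}. What is new here is that this idea cannot be improved upon, for any score function.

Turnstile algorithms for very long streams can be replaced by linear sketches~\cite{LNW}, although this fails for some problems on short or binary streams~\cite{KP}. Such reductions do not determine the size of the sketch. The closest result in spirit is that sketchable norms have good embeddings~\cite{AKR}. For halfplane counting, discrepancy~\cite{Matousek} gives $\widetilde O(\eps^{-4/3})$ space without deletions~\cite{STZ}, and sampling gives $\widetilde O(\eps^{-2})$ with them~\cite{FIS}. We know of no earlier polynomial separation between the two models for this problem, and of no characterization for general linear queries.

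\subsection{Overview of Our Contributions}

\begin{enumerate}
\item We characterize the space complexity under deletions by approximate rank (Theorem~\ref{thm:main}). The lower bound holds for arbitrary randomized algorithms, even when all insertions precede all deletions.
\item We give an explicit algorithm with the softmax guarantee of \textsc{BalanceKV} that also supports deletions and has a smaller memory bound (Theorem~\ref{thm:softmax}).
\item We determine the price of deletions (Theorem~\ref{thm:price}). Up to logarithmic factors there is none for positive semidefinite kernels. In general it is at most a squaring, and this is attained.
\item We show that sampling is optimal under deletions for halfplane counting, and for related sigmoid and softmax sums on which discrepancy beats sampling polynomially (Theorem~\ref{thm:plane}).
\end{enumerate}
Section~\ref{sec:overview} sets up the problem and explains the ideas. Section~\ref{sec:results} states the results, and the appendices prove them.

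\section{Technical Overview}\label{sec:overview}

\subsection{Attention Sums with Deletions: Formulation and Motivation}

Fix a finite set $U$ of token contents, a finite set $Q$ of queries, and a function $F:Q\times U\to\R^d$ with $\|F(q,u)\|_2\le1$. For attention, $u=(k,v)$ is a key and a value of finite precision, and $F(q,u)$ is the score of $q$ against $k$ times $v$. Taking $v=1$ gives the normalizer. Frequency estimation, quantiles, range counting and kernel density estimation are other choices of $F$.

A \emph{token} is a pair $(j,u)$ with position $j\in[n]$ and $u\in U$. An update inserts a token at a vacant position or deletes a live token. In both cases the pair $(j,u)$ is presented to the algorithm. Let $\T$ be the set of live tokens and $N=|\T|$. Given a query $q$, the algorithm must output $z$ with
\begin{equation}\label{eq:goal}
\Big\|z-\sum_{(j,u)\in\T}F(q,u)\Big\|_2\le\eps N .
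\end{equation}
It must succeed with probability at least $2/3$ for each fixed stream and query.

An $s$-bit algorithm is an automaton with at most $2^s$ states, selected by a random seed. The seed, the description of $F$ and all computation are free. Everything remembered about the stream, including any clock, is part of the state. Let $S_\pm(F,\eps)$ be the least possible $s\ge1$, and let $S_+(F,\eps)$ be the same quantity for insertion-only streams. In all statements about these quantities we assume
\[
0<\eps<1/2,\qquad n\ge|U|\lceil\eps^{-2}\rceil,\qquad\text{and write } L=\log_2(n|Q|).
\]

Any memory of the form $\sum_{(j,u)\in\T}\Phi(j,u)$, with values in a finite abelian group, supports deletions. So a lower bound on $S_\pm$ applies to every additive memory that is accurate on all token sets, however its output is computed.

\subsection{\alg: Linear Attention Corrected by a Sample}

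Say that $G:Q\times U\to\R^d$ has \emph{rank at most $m$} if $G(q,u)=A_q\phi(u)$ for some $\phi:U\to\R^m$ and matrices $A_q\in\R^{d\times m}$. These are the functions that linear attention sums exactly with $m$ counters. Define
\[
a_m(F)=\min_{\operatorname{rank}G\le m}\ \max_{q,u}\|F(q,u)-G(q,u)\|_2,
\qquad
\kappa(F,\eps)=\min\{m\ge1:\ a_m(F)\le\eps\sqrt m\}.
\]
Since $a_m\le1$, we always have $\kappa\le\lceil\eps^{-2}\rceil$.

The algorithm \alg{} sums $G$ exactly and estimates the sum of $F-G$ from a sample of $O(m)$ live tokens. The error is of order $Na_m/\sqrt m$, so $m=\kappa$ suffices. For a bounded positive semidefinite kernel, random features give $a_m=\widetilde O(m^{-1/2})$ and hence $\kappa=\widetilde O(1/\eps)$. The rate of \textsc{BalanceKV} is thus the product of two Monte Carlo rates.

\subsection{From a Streaming Algorithm to a Low-Rank Approximation}

The usual lower bounds fix a hard set of tokens and encode bits in it. Such arguments also apply without deletions, so they cannot prove our theorem. We need to show that a single feature map works for all token sets at once.

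Insert a random half of a large pool of tokens, and let $y_v$ indicate whether $v$ was inserted. Then delete all tokens outside a small set $H$. These deletions reveal the bits $y_v$ for $v\notin H$, and we regard the bits in $H$ as hidden. The proof has three steps.

First, we greedily hide a set $B$ of $\widetilde O(s)$ bits, after which the memory cannot predict any one further hidden bit. Second, we take the normalized prediction error $\zeta_v$ of that bit as the feature vector of $v$. For \emph{every} $H\supseteq B\cup\{v\}$ and every query, $\zeta_v$ is orthogonal to the output of the algorithm. Its correlation with the algorithm's error therefore equals $F(q,v)$ plus a term of rank $|B|$. Third, these errors are small but depend on $H$. Sampling and convex duality replace them by a single vector for each query. The result is the following structure.

\begin{definition}\label{def:decomp}
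A \emph{$t$-decomposition} of $F$ at precision $\eps$ is an identity
\[
F(q,u)=G(q,u)+W_q\zeta_u+E(q,u)
\]
with matrices $W_q$ and vectors $\zeta_u$ of any finite dimension, such that $\operatorname{rank}G\le2t$ and, for all $q,u$,
\[
\|W_q\|_F\|\zeta_u\|_2\le48\eps t,\qquad \|E(q,u)\|_2\le48\eps\sqrt t .
\]
\end{definition}

A random projection of the middle term then gives $\kappa=\widetilde O(t)$.

\section{Main Theoretical Results}\label{sec:results}

All implicit constants below are absolute unless stated otherwise.

\begin{theorem}\label{thm:main}
For every $F$,
\[
\Omega\big(\kappa(F,\eps)/L^{3/2}\big)\ \le\ S_\pm(F,\eps)\ \le\ O\big(\kappa(F,\eps)\,L^2\big).
\]
The upper bound is achieved by an additive memory. The lower bound holds even if all insertions precede all deletions and no position is reused.
\end{theorem}

Two consequences are immediate. If rank $\eps^{-2}$ does not suffice to approximate $F$ to constant error, then uniform sampling is optimal up to logarithmic factors. For scalar $F$, exchanging queries and tokens leaves $\kappa$ unchanged.

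An algorithm may ignore positions, so the lower bound also holds in the usual strict turnstile model on multisets. The upper bound holds there with one more factor of $L$, for streams of length at most $n$, if the sample is drawn by perfect $\ell_1$ samplers~\cite{JW}.

The lower bound rests on the following structure theorem, proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:structure}
If an $s$-bit algorithm achieves~\eqref{eq:goal} on all streams in which the insertions precede the deletions, then $F$ has a $t$-decomposition with $t=O(s\log(1/\eps))$.
\end{theorem}

\subsection{\alg}

Algorithm~\ref{alg:main} takes an approximation $A_q\phi(u)$ and an integer importance $\omega:U\to\{1,\dots,\omega_{\max}\}$. For Theorem~\ref{thm:main} we use $\omega=1$. The algorithm stores sets in \emph{recovery sketches}. A recovery sketch of capacity $c$ is an additive memory of $O(c\log(n|U|))$ bits that returns its set whenever the set currently has at most $c$ elements.

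\begin{algorithm}[t]
\caption{$\alg(F,A,\phi,\omega,m)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{seed:} independent uniform numbers $h(j)\in[0,1]$ for $j\in[n]$.
\STATE \textbf{state:} $\Phi\gets0$, $\Lambda\gets0$, and empty recovery sketches $C_\ell$ of capacity $200m$ for $0\le\ell\le\lceil\log_2(n\omega_{\max})\rceil$.
\STATE \textbf{on insertion of} $(j,u)$: add $\phi(u)$ to $\Phi$, add $\omega(u)$ to $\Lambda$, and add $(j,u)$ to every $C_\ell$ with $h(j)\le2^{-\ell}\omega(u)$.
\STATE \textbf{on deletion of} $(j,u)$: subtract the same quantities.
\STATE \textbf{on query} $q$: take the least $\ell\ge0$ with $2^{-\ell}\Lambda\le2m$, recover $C_\ell$, and set $\pi(u)=\min\{1,2^{-\ell}\omega(u)\}$.
\STATE \textbf{output:} $z=A_q\Phi+\sum_{(j,u)\in C_\ell}\big(F(q,u)-A_q\phi(u)\big)/\pi(u)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Besides $\Phi$, \alg{} stores $O(m\log(n|U|)\log(n\omega_{\max}))$ bits. For any $F$, bounded or not, and any fixed stream and query, with probability at least $0.98$,
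\[
\Big\|z-\sum_{(j,u)\in\T}F(q,u)\Big\|_2^2\le\frac{100\Lambda}{m}\sum_{(j,u)\in\T}\frac{\|F(q,u)-A_q\phi(u)\|_2^2}{\omega(u)} .
\]
\end{theorem}

With random Fourier features~\cite{RR} this gives the normalized guarantee of~\cite{KSH}. Let keys and queries in $\R^d$ have norm at most $r$, and let key and value coordinates be fixed-point numbers with $O(\log n)$ bits. Write $\rho=r^2/\sqrt d$. For the live tokens let $w_j=\exp(\langle k_j,q\rangle/\sqrt d)$ and $Z=\sum_jw_j$, and let $V$ be the matrix of values. The attention output is $V^Tw/Z$.

\begin{theorem}\label{thm:softmax}
For any $\beta,\eps\in(0,1]$ there is an additive memory of $\widetilde O(d\,e^{\rho}/(\beta\eps))$ bits with the following property. After any fixed sequence of insertions and deletions, and for any fixed query with $Z\ge\beta N>0$, it outputs $z$ such that with probability at least $0.95$,
\[
\|z-V^Tw/Z\|_2\le\eps\,\|w/Z\|_2\,\|V\|_F .
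\]
Here $\widetilde O$ hides powers of $\log(nde^\rho/(\beta\eps))$.
\end{theorem}

The choice $\beta=e^{-\rho}$ is always valid. It gives $\widetilde O(de^{2\rho}/\eps)$, compared with $\widetilde O(d^{3/2}e^{2\rho}/\eps)$ for \textsc{BalanceKV} without deletions. If the live keys have mean zero, Jensen's inequality allows $\beta=1$. For insertion-only streams at low temperature,~\cite{CFI} obtains the factor $e^{\rho(1+o(1))}$ without a centering assumption.

\subsection{The Price of Deletions}

\begin{theorem}\label{thm:price}
\begin{enumerate}
\item[(a)] If $Q=U$ and $F$ is a positive semidefinite matrix, then $S_\pm(F,\eps)=O(S_+(F,\eps)\,L^{7/2})$.
\item[(b)] For every $F$, $S_\pm(F,\eps)=O(S_+(F,\eps)^2L^4)$.
\item[(c)] For every sufficiently small $\eps$ there is a scalar $F$, with $|Q|,|U|,n\le\mathrm{poly}(1/\eps)$, such that $S_+(F,\eps)=\widetilde O(\eps^{-1})$ and $S_\pm(F,\eps)=\widetilde\Omega(\eps^{-2})$.
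\end{enumerate}
\end{theorem}

Part (a) holds for each kernel and domain separately. It covers the rescaled softmax kernel on any finite subset of a ball, in every dimension and at every temperature. Positivity is essential, even for very simple geometry. Let $P=\lceil\eps^{-2}\rceil$, $U=[P]\times[5P^2]$, $Q=[P]\times[P^2]$ and $n=5P^4$. For a profile $\chi:\R\to[0,1]$ define
\[
F_\chi\big((a,b),(u_1,u_2)\big)=\chi\Big(\frac{u_2-au_1-b}{P}\Big).
\]

\begin{theorem}\label{thm:plane}
Let $\chi(x)$ be $\mathbf 1[x\le1]$, or $1/(1+e^x)$, or $e^{-x^2}$. Then
\[
S_+(F_\chi,\eps)=\widetilde O(\eps^{-4/3})\qquad\text{and}\qquad S_\pm(F_\chi,\eps)=\Omega\big(\eps^{-2}/\log^{3/2}(1/\eps)\big).
\]
\end{theorem}

The first profile is halfplane counting. The second is the sigmoid attention score with keys $(u_1,u_2,1)$. The third is the softmax score $e^{\langle k,q\rangle}$ with keys $(u_1^2,u_1u_2,u_2^2,u_1,u_2,1)$; here the norms are large but all inner products are nonpositive. On these sums, token selection uses polynomially less space than every additive memory.

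\section{Conclusion}

Under deletions, approximate rank determines the memory needed to estimate an attention sum to additive error. The gain of discrepancy over sampling survives to the extent that a single low-rank approximation of the whole score function accounts for it. The characterization concerns space, and we do not claim that the best approximation can be found efficiently. We leave open its analogue for relative error, and whether Theorem~\ref{thm:softmax} holds with $e^{\rho(1+o(1))}$ for uncentered keys.

\begin{thebibliography}{99}\small
\bibitem{AKR} A. Andoni, R. Krauthgamer, I. Razenshteyn. Sketching and embedding are equivalent for norms. STOC 2015.
\bibitem{BF} J. Beck, T. Fiala. ``Integer-making'' theorems. Discrete Appl. Math., 1981.
\bibitem{Carrell} A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, L. Mackey. Low-rank thinning. ICML 2025.
\bibitem{Scatterbrain} B. Chen, T. Dao, E. Winsor, Z. Song, A. Rudra, C. R\'e. Scatterbrain: unifying sparse and low-rank attention. NeurIPS 2021.
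\bibitem{CFI} J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.
\bibitem{Performer} K. Choromanski et al. Rethinking attention with Performers. ICLR 2021.
\bibitem{Cohen} O. I. Cohen. Query-oblivious coresets for softmax attention: improved bounds and efficient constructions. arXiv:2609.06327, 2026.
\bibitem{DK} J. Dark, C. Konrad. Optimal lower bounds for matching and vertex cover in dynamic graph streams. CCC 2020.
\bibitem{FIS} G. Frahling, P. Indyk, C. Sohler. Sampling in dynamic data streams and applications. SoCG 2005.
\bibitem{GMRSW} P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, A. Wigderson. The communication complexity of distributed estimation. Preprint, 2025.
\bibitem{GT} S. Goreinov, E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. Contemp. Math., 2001.
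\bibitem{HHH} L. Hambardzumyan, H. Hatami, P. Hatami. A counter-example to the probabilistic universal graph conjecture via randomized communication complexity. Discrete Appl. Math., 2022.
\bibitem{HO} T. Haris, K. Onak. Compression barriers for autoregressive transformers. COLT 2025.
\bibitem{HHL} H. Hatami, K. Hosseini, S. Lovett. Sign rank vs discrepancy. CCC 2020.
\bibitem{JW} R. Jayaram, D. Woodruff. Perfect $L_p$ sampling in a data stream. FOCS 2018.
\bibitem{KP} J. Kallaugher, E. Price. Separations and equivalences between turnstile streaming and linear sketching. STOC 2020.
\bibitem{KVPF} A. Katharopoulos, A. Vyas, N. Pappas, F. Fleuret. Transformers are RNNs. ICML 2020.
\bibitem{KSH} E. Kochetkova, K. Sheth, I. Han, A. Zandieh, M. Kapralov. Streaming attention approximation via discrepancy theory. NeurIPS 2025; arXiv:2502.07861.
\bibitem{LS} T. Lee, A. Shraibman. An approximation algorithm for approximation rank. CCC 2009.
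\bibitem{LNW} Y. Li, H. Nguyen, D. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC 2014.
\bibitem{LAK} E. Liberty, A. Andoni, E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.
\bibitem{LSV} L. Lov\'asz, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. European J. Combin., 1986.
\bibitem{Matousek} J. Matou\v sek. Tight upper bounds for the discrepancy of half-spaces. Discrete Comput. Geom., 1995.
\bibitem{MV} H. Montgomery, R. Vaughan. The large sieve. Mathematika, 1973.
\bibitem{Novak} E. Novak. \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Springer, 1988.
\bibitem{Pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. S\'eminaire d'Analyse Fonctionnelle, 1981.
\bibitem{RT} P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.
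\bibitem{RR} A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS 2007.
\bibitem{STZ} S. Suri, C. T\'oth, Y. Zhou. Range counting over multidimensional data streams. SoCG 2004.
\bibitem{EVA} L. Zheng, J. Yuan, C. Wang, L. Kong. Efficient attention via control variates. ICLR 2023.
\end{thebibliography}

\appendix

\section{Full Proofs}

We use the following standard amplification twice.

\begin{lemma}\label{lem:amplify}
Run $J$ independent copies of an algorithm for~\eqref{eq:goal}. Given a bound $N_0\ge N$, their answers can be combined into an estimate whose error is always at most $2N_0$, and is at most $3\eps N_0$ with probability at least $1-e^{-J/18}$.
\end{lemma}

\begin{proof}
Choose an answer that lies within $2\eps N_0$ of more than half of the answers, or zero if there is none. Project it onto the ball of radius $N_0$, which contains the true sum. By Hoeffding's inequality, with the stated probability more than half of the answers have error at most $\eps N_0$. In that case a valid choice exists, and every valid choice is within $2\eps N_0$ of an accurate answer.
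\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The next lemma is a vector-valued form of the usual passage from a factorization to approximate rank~\cite{LS}.

\begin{lemma}\label{lem:project}
If $F$ has a $t$-decomposition, then $\kappa(F,\eps)=O(t\sqrt L+L)$.
\end{lemma}

\begin{proof}
Let $\Pi$ have $m\ge L$ rows and independent $\mathcal N(0,1/m)$ entries. For a unit vector $\zeta$, the vector $\Pi^T\Pi\zeta$ is distributed as $\gamma^2\zeta+\gamma g/\sqrt m$. Here $m\gamma^2$ is chi-squared with $m$ degrees of freedom, and $g$ is an independent standard Gaussian on $\zeta^\perp$.

Fix a matrix $W$. By Gaussian concentration, with probability at least $1-2^{-L-1}$ we have $|\gamma^2-1|=O(\sqrt{L/m})$ and $\|Wg\|_2=O(\sqrt L)\|W\|_F$. Since $|Q||U|\le2^L$, some $\Pi$ satisfies
\[
\|W_q\Pi^T\Pi\zeta_u-W_q\zeta_u\|_2=O\big(\eps t\sqrt{L/m}\big)\qquad\text{for all }q,u.
\]
The function $G(q,u)+(W_q\Pi^T)(\Pi\zeta_u)$ has rank at most $2t+m$. Hence
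\[
a_{2t+m}(F)\le48\eps\sqrt t+O\big(\eps t\sqrt{L/m}\big).
\]
This is at most $\eps\sqrt m$ when $m$ is a large constant times $t\sqrt L+L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Lower bound.} For an $s$-bit algorithm, Theorem~\ref{thm:structure} and Lemma~\ref{lem:project} give
\[
\kappa=O\big(s\log(1/\eps)\sqrt L+L\big)=O(sL^{3/2}).
\]

\textbf{Upper bound.} Let $G$ attain $a_\kappa(F)\le\min\{1,\eps\sqrt\kappa\}$, so that $\|G(q,u)\|_2\le2$. View $G$ as a matrix with one column for each $u$. Among its columns choose a basis of maximum volume. By Cramer's rule every column has coefficients in $[-1,1]$ in this basis. So we may assume that $\phi(u)\in[-1,1]^\kappa$ and that the columns of each $A_q$ have norm at most $2$.

Round $\phi$ to multiples of $\eps/(2\kappa)$. Then $\|F(q,u)-A_q\phi(u)\|_2\le2\eps\sqrt\kappa$, and $\Phi$ can be stored exactly in $O(\kappa L)$ bits. Apply Theorem~\ref{thm:alg} with $\omega=1$ and $m=400\kappa$. The squared error is at most $(100N/m)\cdot4\eps^2\kappa N=\eps^2N^2$, and the space is $O(\kappa L^2)$.
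\end{proof}

\subsection{Theoretical Guarantees of \alg}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
\textbf{Space.} Encode the tokens as distinct nonzero elements of a prime field of size $O(n|U|)$. A recovery sketch of capacity $c$ stores the size of its set and the first $2c$ power sums of the elements. Two distinct sets of size at most $c$ have different power sums, because any $2c$ columns of the corresponding Vandermonde matrix are independent. Summing over the levels $\ell$ gives the space bound.

\textbf{Error.} The level used by the query does not depend on the seed. Its set contains each live token independently with probability $\pi(u)$. The expected size is at most $2m$, so the capacity is exceeded with probability at most $0.01$.

The formula for $z$ is unbiased. Its mean squared error is
\[
\sum_{(j,u)\in\T}\frac{1-\pi(u)}{\pi(u)}\,\|F(q,u)-A_q\phi(u)\|_2^2 .
\]
If $\ell=0$, this vanishes. Otherwise $2^\ell<\Lambda/m$, so $(1-\pi(u))/\pi(u)\le\Lambda/(m\,\omega(u))$. Markov's inequality completes the proof.
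\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:softmax}]
Divide keys and queries by $d^{1/4}$, so that their squared norms are at most $\rho$ and $w_j=e^{\langle k_j,q\rangle}$. Rescale the values to be integer vectors. Let $m=\lceil440e^\rho/(\beta\eps)\rceil$, draw standard Gaussian vectors $g_1,\dots,g_m$, and set
\[
\psi(x)=\frac{e^{\|x\|_2^2/2}}{\sqrt m}\big(\cos\langle g_i,x\rangle,\ \sin\langle g_i,x\rangle\big)_{i\le m}.
\]
Then $\langle\psi(k),\psi(q)\rangle$ has mean $e^{\langle k,q\rangle}$ and variance at most $e^{2\rho}/m$.

Let $\tilde\psi$ be $\psi$ rounded to multiples of $1/m$, and put $\tilde w_j=\langle\tilde\psi(k_j),\psi(q)\rangle$. Rounding changes each inner product by at most $e^{\rho}/\sqrt m$. So with probability at least $0.99$,
\[
\|w-\tilde w\|_2\le11e^\rho\sqrt{N/m}.
\]

Run two copies of \alg. The first estimates $Y=V^Tw$, using $\phi=\tilde\psi(k)\otimes v$ and $\omega=\|v\|_2^2$ and skipping zero values. The second estimates $Z$, using $\phi=\tilde\psi(k)$ and $\omega=1$. Since $\log|U|=O(d\log n)$, the space is $\widetilde O(dm)$. By Theorem~\ref{thm:alg}, with probability at least $0.95$ overall,
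\begin{align*}
\|\hat Y-Y\|_2&\le\frac{10}{\sqrt m}\|V\|_F\|w-\tilde w\|_2\le\frac\eps4\beta\sqrt N\,\|V\|_F\le\frac\eps4\|w\|_2\|V\|_F,\\
|\hat Z-Z|&\le\frac{10}{\sqrt m}\sqrt N\,\|w-\tilde w\|_2\le\frac\eps4\beta N\le\frac\eps4Z .
\end{align*}
Here we used $\beta N\le Z\le\sqrt N\|w\|_2$. Finally $\|Y\|_2\le\|w\|_2\|V\|_F$, so
\[
\Big\|\frac{\hat Y}{\hat Z}-\frac YZ\Big\|_2\le\frac{\|\hat Y-Y\|_2+\|Y\|_2\,|\hat Z-Z|/Z}{\hat Z}\le\frac{2\eps}{3}\cdot\frac{\|w\|_2\|V\|_F}{Z}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}(a) and (b)}

We combine a volume argument, as in the determinant bound for discrepancy~\cite{LSV}, with low-rank approximation by pivoting~\cite{GT}.

Let $s=S_+(F,\eps)$. By Lemma~\ref{lem:amplify} with $J=O(L)$, there is an insertion-only algorithm with $t=O(sL)$ bits that answers all queries to within $3\eps N_0$ with probability at least $1/2$. Put $m=t+1$.

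\textbf{Elimination.} Let $R_0=F$. For $i=1,\dots,m$ choose $(q_i,u_i)$ to maximize $p_i=\|R_{i-1}(q_i,u_i)\|_2$. Put $e_i=R_{i-1}(q_i,u_i)/p_i$ and
\[
R_i(q,u)=R_{i-1}(q,u)-R_{i-1}(q,u_i)\,\langle e_i,R_{i-1}(q_i,u)\rangle/p_i .
\]
Then $F-R_i$ has rank at most $i$. We claim that $p_i\le16\eps m$ for some $i\le m$.

If a pivot $p_i$ is zero, we stop and the claim holds. Otherwise the $u_i$ are distinct, so $m\le|U|$. The recursion performs Gaussian elimination on the $m\times m$ matrix $D_{il}=\langle e_i,F(q_i,u_l)\rangle$. Therefore $\det D=\prod_ip_i$.

\textbf{Volume.} Let $\tau=\lceil1/\eps\rceil$. Given $x\in[0,1]^m$, insert $\lfloor\tau x_l\rfloor$ tokens with content $u_l$ for each $l$. This uses at most $N_0=\tau m\le n$ positions. If the algorithm succeeds, its state determines every coordinate of $Dx$ to within $3\eps m+m/\tau\le4\eps m$.

Fix a seed that succeeds on a set of vectors $x$ of volume at least $1/2$. The image of this set under $D$ is covered by $2^t$ cubes of side $8\eps m$. Hence $\det D\le2^{t+1}(8\eps m)^m=(16\eps m)^m$, which proves the claim.

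\textbf{Part (b).} The claim gives $a_m(F)\le16\eps m$, so $\kappa\le256m^2$. Now apply Theorem~\ref{thm:main}.

\textbf{Part (a).} A positive semidefinite matrix has an entry of largest absolute value on its diagonal, and its Schur complements are positive semidefinite. So we may take $q_i=u_i$ at every step, and every $R_i$ is a Gram matrix. For the index in the claim, $R_{i-1}(q,u)=\langle\zeta_q,\zeta_u\rangle$ with all $\|\zeta_u\|_2^2\le16\eps m$. This is an $m$-decomposition with $E=0$. Lemma~\ref{lem:project} gives $\kappa=O(sL^{3/2})$, and Theorem~\ref{thm:main} finishes the proof.\qed

\subsection{Proofs of the Separations}

For the upper bounds we use the standard merge-and-reduce scheme, as in~\cite{STZ,KSH}.

\begin{lemma}\label{lem:mr}
Let $F$ be scalar. Suppose every set $C\subseteq U$ of size at most $t$ has signs $\sigma$ with $\max_q|\sum_{u\in C}\sigma_uF(q,u)|\le\Delta$. Then on insertion-only streams, $O(t\log n\log|U|)$ bits suffice for error $O(\Delta N\log n/t)$.
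\end{lemma}

\begin{proof}
The hypothesis extends to multisets, by pairing equal contents and giving them opposite signs. Keep a buffer at each level $i\ge0$, whose tokens have weight $2^i$. New tokens enter level $0$. When a buffer holds $t$ tokens, sign them, pass the smaller sign class to the next level one token at a time, and discard the rest. Level $i$ receives at most $N/2^i$ tokens, so it is emptied at most $N/(2^it)$ times. Each time, every weighted sum changes by at most $2^i\Delta$. There are $O(\log n)$ levels.
\end{proof}

For the lower bounds, note that a matrix $G$ of rank $m$ with entries in $[-2,2]$ satisfies, for every matrix $\Psi$,
\begin{equation}\label{eq:witness}
\langle\Psi,G\rangle\le\|\Psi\|_{\mathrm{op}}\sqrt m\,\|G\|_F\le2\|\Psi\|_{\mathrm{op}}\sqrt{m|Q||U|}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
\textbf{Without deletions.} Any $t$ points in the plane can be signed so that every halfplane has signed sum $O(t^{1/4})$ in absolute value~\cite{Matousek}. Each of our profiles satisfies $\chi(x)=\int_0^1\mathbf 1[\chi(x)>\lambda]\,d\lambda$, and its superlevel sets are intervals. So each query is an average of differences of two halfplanes. Apply Lemma~\ref{lem:mr} with $\Delta=O(t^{1/4})$ and $t=O((\log n/\eps)^{4/3})$.

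\textbf{With deletions.} We show that $a_m(F_\chi)\le1/32$ forces $m=\Omega(P)$. The argument adapts the Fourier method of~\cite{HHL}. Define $f:\mathbb Z\to\R$ and a matrix $\Psi$ by
\[
f(x)=\frac{\mathbf 1[0\le x<P]-\mathbf 1[2P\le x<3P]}{P},\qquad \Psi\big((a,b),(u_1,u_2)\big)=f(u_2-au_1-b).
\]
For each of the three profiles, the minimum on $[0,1]$ exceeds the maximum on $[2,3]$ by at least $1/8$. For each of the $P^4$ triples $(a,b,u_1)$, the range of $u_2$ covers the whole support of $f$. Also $\|f\|_1=2$. So every $G$ that is entrywise within $1/32$ of $F_\chi$ has
\[
\langle\Psi,G\rangle\ge P^4(1/8-2/32)=P^4/16 .
\]

To bound $\|\Psi\|_{\mathrm{op}}$, let $b$ and $u_2$ range over $\mathbb Z$. This can only increase the norm. The Fourier transform in these two coordinates gives
\[
\|\Psi\|_{\mathrm{op}}\le\sup_{0<\theta\le1/2}|\hat f(\theta)|\,\|M_\theta\|_{\mathrm{op}},\qquad M_\theta=\big(e^{2\pi i\theta au_1}\big)_{a,u_1\in[P]} .
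\]
Summing a geometric series gives $|\hat f(\theta)|\le\min\{4\pi P\theta,\ 1/(P\theta)\}$.

The large sieve inequality~\cite{MV} states that if the numbers $\alpha_a$ are $\theta$-separated modulo $1$, then the matrix $(e^{2\pi i\alpha_au_1})_{a,\,u_1\in[P]}$ has squared operator norm at most $P+1/\theta$. It applies to any $\lfloor1/\theta\rfloor$ consecutive rows of $M_\theta$. Therefore
\[
\|M_\theta\|_{\mathrm{op}}^2\le(1+2P\theta)(P+1/\theta).
\]
This is at most $6/\theta$ for $\theta\le1/P$, and at most $6P^2\theta$ for $\theta\ge1/P$. In both ranges $|\hat f(\theta)|^2\|M_\theta\|_{\mathrm{op}}^2=O(P)$.

Now~\eqref{eq:witness} gives $P^4/16\le O(\sqrt{mP}\cdot P^3)$, so $m=\Omega(P)$. Hence either $\kappa=\Omega(P)$, or $\eps\sqrt\kappa\ge a_\kappa>1/32$. In both cases $\kappa=\Omega(\eps^{-2})$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}(c)]
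We use a sparse random matrix whose small submatrices are simple, as in~\cite{HHH}. Let $P=\lceil\eps^{-2}\rceil$ and $|Q|=|U|=P^4$. Independently, each entry of $F$ is a uniform sign with probability $P^{-3}$ and is zero otherwise. With probability tending to one as $P$ grows, the following hold.
\begin{enumerate}
\item There are at least $P^5/2$ nonzero entries, by the Chernoff bound.
\item $\|F\|_{\mathrm{op}}=O(\sqrt{P\log P})$, by the matrix Bernstein inequality with variance $P$ and summands of norm at most $1$.
\item For each $j\le P$, every $j\times j$ submatrix has fewer than $5j$ nonzero entries. The failure probability for a given $j$ is at most $P^{8j}\binom{j^2}{5j}P^{-15j}\le P^{-2j}$.
\end{enumerate}

If $G$ has rank $m$ and is entrywise within $1/2$ of $F$, then $\langle F,G\rangle\ge P^5/4$. By~\eqref{eq:witness}, $m=\Omega(P/\log P)$. As in the previous proof, $S_\pm=\widetilde\Omega(\eps^{-2})$.

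Now fix at most $P$ columns and consider the bipartite graph of their nonzero entries. It has no subgraph of minimum degree at least $5$. Indeed, suppose such a subgraph has $j$ columns. If it has at least $j$ rows, any $j$ of them violate property 3. If it has fewer, padding its row set to size $j$ violates property 3.

We can therefore remove the vertices one at a time, each having degree at most $4$ when it is removed. This splits the submatrix into a part with at most $4$ nonzeros per row and a part with at most $4$ per column. By the Beck--Fiala theorem~\cite{BF}, columns of $\ell_1$ norm at most $4$ can be signed so that every row sum is at most $8$ in absolute value. So Lemma~\ref{lem:mr} applies with $\Delta=12$ and $t=O(\log n/\eps)\le P$. It gives $S_+=\widetilde O(1/\eps)$.
\end{proof}

\section{Lower Bound}\label{app:lower}

We now prove Theorem~\ref{thm:structure}. Letting a second phase delete most of a random input is a familiar source of turnstile lower bounds; see for example~\cite{DK}. Our greedy step resembles the conditioning argument of~\cite{RT}, with bits being hidden instead of revealed. The sampling step is Maurey's empirical method~\cite{Pisier}.

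\subsection{The Hard Streams}

Run $J=\lceil36\ln(1/\eps)\rceil$ independent copies of the algorithm. Together they use $t=Js$ bits. If $t\ge\eps^{-2}$, then $E=F$ is a $t$-decomposition, so assume $t<\eps^{-2}$.

Form a pool $\mathcal P=U\times[t]$ and give its elements distinct positions in $[n]$. The element $v=(u,c)$ is a token with content $u$, and we write $F(q,v)=F(q,u)$. Draw $y\in\{0,1\}^{\mathcal P}$ uniformly and independently of the seed $\varsigma$. Insert the tokens with $y_v=1$ in a fixed order, and let $M$ be the resulting $t$-bit state.

For $H\subseteq\mathcal P$ and $q\in Q$, continue as follows. Delete, in a fixed order, all inserted tokens outside $H$. Then ask $q$ and combine the answers by Lemma~\ref{lem:amplify} with $N_0=|H|$. Call the result $z_{q,H}$, and define
\[
\mathrm{err}_{q,H}=\sum_{v\in H}y_vF(q,v)-z_{q,H}.
\]
Write $y_{-H}$ for the bits outside $H$, and $\|X\|=(\E\|X\|_2^2)^{1/2}$ for the $L_2$ norm over $(\varsigma,y)$. We will use two facts:
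\begin{equation}\label{eq:facts}
z_{q,H}\text{ is a function of }(\varsigma,M,y_{-H}),\qquad\quad \|\mathrm{err}_{q,H}\|\le4\eps|H|.
\end{equation}
The first holds because the deletions depend only on $y_{-H}$. For the second, the failure probability is at most $\eps^2$ for each fixed $y$. So the mean squared error is at most $9\eps^2|H|^2+4\eps^2|H|^2$.

\subsection{Features from Prediction Errors}

\begin{lemma}\label{lem:hide}
There is a fixed set $B\subseteq\mathcal P$ with $|B|\le2t$ such that every $v\notin B$ has a real random variable $\zeta_v$ with the following properties.
\begin{enumerate}
\item $\|\zeta_v\|\le4$ and $\E[\zeta_vy_v]=1$.
\item $\E[\zeta_vX]=0$ for every bounded function $X$ of $(\varsigma,M,y_{-(B\cup\{v\})})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g(B)=\mathsf H(M\mid\varsigma,y_{-B})$, with entropy measured in bits. Then $0\le g(B)\le t$. Start from $B=\emptyset$ and add elements for as long as some element increases $g$ by more than $1/2$. The process stops with $|B|\le2t$. At that point every $v\notin B$ satisfies
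\[
\mathsf I\big(y_v;M\mid\varsigma,y_{-(B\cup\{v\})}\big)=g(B\cup\{v\})-g(B)\le1/2 .
\]

Let $p_v=\E[y_v\mid\varsigma,M,y_{-(B\cup\{v\})}]$. The bit $y_v$ is uniform given the seed and the other bits. So the mutual information above equals $\E[1-\mathsf H_2(p_v)]$, where $\mathsf H_2$ is the binary entropy. Pinsker's inequality gives $1-\mathsf H_2(p)\ge(2p-1)^2/(2\ln2)$, and hence $\E(2p_v-1)^2\le\ln2$. Therefore
\[
\lambda_v:=\E(y_v-p_v)^2=\E[p_v(1-p_v)]\ge\frac{1-\ln2}{4}>\frac1{16}.
\]

Set $\zeta_v=(y_v-p_v)/\lambda_v$. Property 2 is the defining property of conditional expectation. It implies $\E[\zeta_vy_v]=\E[\zeta_v(y_v-p_v)]=1$. Finally $\|\zeta_v\|^2=1/\lambda_v\le16$.
\end{proof}

For $v\notin B$ define
\[
R(q,v)=F(q,v)+\sum_{w\in B}\E[\zeta_vy_w]\,F(q,w).
\]

\begin{lemma}\label{lem:identity}
For every $q$, every $H\supseteq B$ and every $v\in H\setminus B$,
\[
\E[\zeta_v\,\mathrm{err}_{q,H}]=R(q,v).
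\]
\end{lemma}

\begin{proof}
Since $H\supseteq B\cup\{v\}$, the output $z_{q,H}$ is a function of $(\varsigma,M,y_{-(B\cup\{v\})})$ by~\eqref{eq:facts}. So is each $y_w$ with $w\notin B\cup\{v\}$. By Lemma~\ref{lem:hide} all of these are orthogonal to $\zeta_v$. The remaining terms of $\mathrm{err}_{q,H}$ give $R(q,v)$.
\end{proof}

Neither $\zeta_v$ nor $R(q,v)$ depends on $H$. This is the benefit of deletions: a single state $M$ has to serve every set of survivors.

\subsection{Conclusion of the Proof}

Let $U'$ be the set of contents that have no copy in $B$. For $u\in U'$ put
\[
\bar\zeta_u=\frac1t\sum_{c=1}^t\zeta_{(u,c)},\qquad \bar R(q,u)=\frac1t\sum_{c=1}^tR(q,(u,c)).
\]
For $u\notin U'$ put $\bar\zeta_u=0$ and $\bar R(q,u)=0$. Define $G=F-\bar R$. For every $u$, the function $G(\cdot,u)$ is a linear combination of the functions $F(\cdot,w)$ with $w\in B$. Hence $\operatorname{rank}G\le2t$. Also $\|\bar\zeta_u\|\le4$. It remains to factor $\bar R$.

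\begin{lemma}\label{lem:dual}
For every $q$ and all vectors $x_u\in\R^d$, $u\in U'$, with $\sum_u\|x_u\|_2\le1$,
\[
\sum_u\langle x_u,\bar R(q,u)\rangle\le12\eps t\,\Big\|\sum_u\bar\zeta_ux_u\Big\|+48\eps\sqrt t .
\]
\end{lemma}

\begin{proof}
By scaling we may assume $\sum_u\|x_u\|_2=1$. Draw $\mathbf u=(u_1,\dots,u_t)$ with independent entries, choosing $u$ with probability $\|x_u\|_2$. Let $\hat x_u=x_u/\|x_u\|_2$, and define
\[
H=B\cup\{(u_c,c):c\in[t]\},\qquad X_{\mathbf u}=\frac1t\sum_{c=1}^t\zeta_{(u_c,c)}\,\hat x_{u_c}.
\]
For each fixed $\mathbf u$ we regard $X_{\mathbf u}$ as a point of the Hilbert space of square-integrable $\R^d$-valued functions of $(\varsigma,y)$.

We have $|H|\le3t$. So Lemma~\ref{lem:identity}, the Cauchy--Schwarz inequality and~\eqref{eq:facts} give
\[
\frac1t\sum_{c=1}^t\big\langle\hat x_{u_c},R(q,(u_c,c))\big\rangle=\E\langle X_{\mathbf u},\mathrm{err}_{q,H}\rangle\le12\eps t\,\|X_{\mathbf u}\|.
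\]
Now average over $\mathbf u$. The left side becomes $\sum_u\langle x_u,\bar R(q,u)\rangle$. On the right, $X_{\mathbf u}$ is an average of $t$ points of the Hilbert space that are chosen independently and have norm at most $4$. Its mean is $\sum_u\bar\zeta_ux_u$ and its variance is at most $16/t$. Therefore
\[
\E_{\mathbf u}\|X_{\mathbf u}\|\le\Big\|\sum_u\bar\zeta_ux_u\Big\|+\frac4{\sqrt t}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Identify the span of the random variables $\bar\zeta_u$ isometrically with a Euclidean space. Then $\|\sum_u\bar\zeta_ux_u\|=\|\sum_ux_u\bar\zeta_u^T\|_F$. Fix $q$. The minimax theorem for a bi-affine function on compact convex sets, followed by Lemma~\ref{lem:dual}, gives
\begin{align*}
\min_{\|W\|_F\le12\eps t}\ \max_{u\in U'}\|\bar R(q,u)-W\bar\zeta_u\|_2
&=\max_{\sum_u\|x_u\|_2\le1}\ \min_{\|W\|_F\le12\eps t}\ \sum_u\langle x_u,\bar R(q,u)-W\bar\zeta_u\rangle\\
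&=\max_{\sum_u\|x_u\|_2\le1}\Big(\sum_u\langle x_u,\bar R(q,u)\rangle-12\eps t\,\Big\|\sum_ux_u\bar\zeta_u^T\Big\|_F\Big)\\
&\le48\eps\sqrt t .
\end{align*}
Let $W_q$ attain the minimum, and put $E(q,u)=\bar R(q,u)-W_q\bar\zeta_u$. This is zero for $u\notin U'$. Then
\[
F(q,u)=G(q,u)+W_q\bar\zeta_u+E(q,u),
\]
where $\operatorname{rank}G\le2t$, $\|W_q\|_F\|\bar\zeta_u\|_2\le48\eps t$ and $\|E(q,u)\|_2\le48\eps\sqrt t$. This is a $t$-decomposition with $t=O(s\log(1/\eps))$.
\end{proof}

\end{document}
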